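# How the singular values of $B$ govern the block Kaczmarz method for matrix equation $AXB=C$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard convergence estimates for block Kaczmarz methods for $AXB=C$ involve only the largest and smallest nonzero singular values of $B$. We ask whether the other singular values matter, and answer this for the cyclic method (ME-BK). The worst-case progress after any number of steps is shown to obey a concavity law in the relaxation parameter. Conversely, every profile allowed by this law is approached, up to scale, with a nonsingular $A$. This gives the best constant for comparing any two matrices $B$. With the usual step size, one interior singular value can slow ME-BK down by the sharp factor $\kappa^2/\sqrt{2\kappa^2-1}$, where $\kappa$ is the condition number of $B$. The asymptotic rates belonging to different singular values can have arbitrary ratios. The constructions follow from a universality theorem: successive over-relaxation (SOR) on positive definite matrices simulates every holomorphic matrix function with nonnegative real part.

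*Key words:* Block Kaczmarz method; Matrix equation; Successive over-relaxation; Herglotz function

*AMS subject classification:* 15A24; 65F10; 30C80

## 1 Introduction

Large matrix equations arise in image restoration, control and regression. Row-action methods suit them because each step reads a single row of the data. For $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times n}$ and $C\in\mathbb R^{m\times n}$, consider the consistent equation
$$AXB=C\tag{1.1}$$
and the iteration
$$X^{k+1}=X^k+\frac{\alpha}{\|A_{i_k,:}\|_2^2}A_{i_k,:}^T\big(C_{i_k,:}-A_{i_k,:}X^kB\big)B^T,\qquad 0<\alpha<\frac2{\|B\|_2^2}.\tag{1.2}$$

Xing, Bao and Li [1] analysed (1.2) with independent random indices (ME-RBK). Wang, Liu and Qu [2] studied the cyclic version (ME-BK) and three greedy versions. The convergence factors stated in [2] depend on $B$ only through its extreme nonzero singular values. For ME-BK, convergence is proved there without a rate. The later version [3] adds formulas for one cycle after $B$ has been orthonormalized or eliminated. This leaves a natural question:

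> Do the extreme singular values of $B$ determine the speed of ME-BK? If not, how much can the others cost?

Iteration (1.2) runs the relaxed Kaczmarz method with all the parameters $\omega=\alpha\sigma_j^2(B)$ at once, and relaxed Kaczmarz is SOR for $AA^T$ [4]. The question therefore concerns the whole convergence curve of SOR as a function of $\omega$.

For consistently ordered positive definite matrices, Young's formula [5] shows that this curve is unimodal, a property exploited for parameter tuning in [6]. The general upper bounds of Oswald [7] and Oswald and Zhou [8] are also unimodal. Both suggest that an extreme singular value is always the slowest. The recent tight bounds of Yu and Diakonikolas [9] concern $\omega=1$. We know of no earlier description of the curves that general matrices can have.

Several ideas used below come from elsewhere. The products of relaxed projections are Blaschke–Potapov products [10] in the variable $1-\omega$, and such products are standard in filter bank design [11]. Asking which convergence curves are possible follows Greenbaum, Pták and Strakoš [12]. The upper bound in Theorem 5.3 is an instance of the spectral Schwarz lemmas in [13, 14].

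Write $\kappa=\sigma_{\max}(B)/\sigma_{\min}(B)$. The contributions are the following.

- We prove a concavity law for the progress of ME-BK, and show that in the limit of slow convergence it is the only restriction (Theorems 3.1 and 4.6).
- We find the best constant for comparing any two matrices $B$ (Theorems 3.2 and 4.6). For $\alpha=1/\|B\|_2^2$, the interior singular values can cost a factor $\kappa^2/\sqrt{2\kappa^2-1}\sim\kappa/\sqrt2$. The sharp factor relative to the classical Kaczmarz method is $2\kappa^2-1$.
- We prove a universality theorem for SOR (Theorem 4.5). It implies that the asymptotic rates at finitely many parameters can have arbitrary ratios (Theorem 5.1). For fixed rank of $A$, we determine the largest asymptotic slowdown relative to the classical method in the limit of slow convergence (Theorem 5.3).

Section 2 collects notation and lemmas. Section 3 proves the upper bounds, and Section 4 proves their sharpness. Section 5 treats asymptotic rates. Sections 6 and 7 give an explicit example and an application, and Section 8 concludes.

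## 2 Notations and preliminaries

We write $R(X)$, $X^+$, $X^*$ and $\rho(X)$ for the range, Moore–Penrose inverse, conjugate transpose and spectral radius. The smallest real part of an eigenvalue of $X$ is $\mu(X)$. Block diagonal sums are denoted by $\oplus$, the all-ones vector is $\mathbf 1$, and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. We assume that $A$ has no zero row and $B\ne0$. Singular values always mean nonzero singular values.

**Algorithm 1** (ME-BK method [2])

1. Choose $X^0\in\mathbb R^{p\times q}$.
2. For $k=0,1,2,\dots$, set $i_k=(k\bmod m)+1$ and compute $X^{k+1}$ by (1.2).

By [2, Theorem 3.3], the iterates converge to $X_*^0=A^+CB^++X^0-A^+AX^0BB^+$.

Some results also cover other index sequences. We call a deterministic or random sequence *oblivious* if its law does not depend on $B$, $C$, $\alpha$ or $X^0$. Cyclic order, random reshuffling and ME-RBK are examples.

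We replace the relaxation parameter $\omega\in(0,2)$ by $t=(2-\omega)/\omega\in(0,\infty)$, and put
$$\mathcal T(B)=\Big\{\frac{2}{\alpha\sigma^2}-1:\ \sigma\text{ is a singular value of }B\Big\}.$$
The dependence on $\alpha$ is suppressed. With $P_i=A_{i,:}^TA_{i,:}/\|A_{i,:}\|_2^2$, define on $R(A^T)$
$$T_k(t)=\Big(I-\frac{2P_{i_{k-1}}}{1+t}\Big)\cdots\Big(I-\frac{2P_{i_0}}{1+t}\Big),\qquad 
\mathcal E_k(t)=\max_{x\in R(A^T),\ \|x\|_2=1}\big(E\|T_k(t)x\|_2^2\big)^{1/2}.$$
For the cyclic order, $T(t):=T_m(t)$ is the operator of one cycle. The classical Kaczmarz method corresponds to $t=1$.

**Lemma 2.1.** *For an oblivious index sequence,*
$$\mathcal E_k(B):=\sup_{X^0\ne X^0_*}\frac{(E\|X^k-X_*^0\|_F^2)^{1/2}}{\|X^0-X_*^0\|_F}=\max_{t\in\mathcal T(B)}\mathcal E_k(t).\tag{2.1}$$
*Moreover, $\|T(t)\|_2<1$ for all $t>0$.*

**Proof.** The error $\Delta^k=X^k-X_*^0$ satisfies $\Delta^{k+1}=\Delta^k-\alpha P_{i_k}\Delta^kBB^T$. As $X^0$ varies, $\Delta^0$ ranges over all matrices with $\Delta^0=A^+A\Delta^0BB^+$. Let $u_j$ be the left singular vectors of $B$ and $t_j=2/(\alpha\sigma_j^2)-1$. Then
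$$\Delta^ku_j=T_k(t_j)\Delta^0u_j,\qquad \|\Delta^k\|_F^2=\sum_j\|\Delta^ku_j\|_2^2 .$$
The vectors $\Delta^0u_j\in R(A^T)$ are arbitrary, which proves (2.1).

Since $\|(I-\omega P_i)x\|_2^2=\|x\|_2^2-\omega(2-\omega)\|P_ix\|_2^2$, a cycle preserves the norm of $x$ only if $Ax=0$. This proves the second claim. ∎

For ME-BK and $0<\delta<1$, define the worst-case number of cycles and the asymptotic rates by
$$N_\delta(B)=\min\{l:\mathcal E_{lm}(B)\le\delta\},\qquad \gamma(t)=-\ln\rho(T(t)),\qquad \gamma(B)=\min_{t\in\mathcal T(B)}\gamma(t).$$

The next lemma rewrites the classical SOR formula. Split $AA^T=L+D+L^T$ with $D$ diagonal and $L$ strictly lower triangular, and put $K=L-L^T$. For any symmetric $G$, the skew-symmetric matrix formed in this way is denoted by $K(G)$.

**Lemma 2.2.** *Let $A$ have full column rank, let $t>0$, and put $M(t)=A^T(tD+K)^{-1}A$. Then*
$$(I-T(t))^{-1}=\tfrac12\big(I+M(t)^{-1}\big).\tag{2.2}$$

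**Proof.** The symmetric part of $M=M(t)$ is positive definite, so $M$ and $I+M$ are nonsingular. A cycle maps $x$ to $x-A^Tw$, where $Dw=\omega(Ax-Lw)$. Since $2\omega^{-1}D+2L=tD+K+AA^T$,
$$I-T(t)=2A^T(tD+K+AA^T)^{-1}A=2M(I+M)^{-1}.$$
Inverting gives (2.2). ∎

We call a square matrix function $F$ *positive* if it is holomorphic on $\operatorname{Re}t>0$ and $F(t)+F(t)^*\succeq0$ there. We use the Herglotz–Nevanlinna representation [15], rotated to the right half-plane.

**Lemma 2.3.** *Every positive function has the form*
$$F(t)=\mathrm iD_0+tD_1+\int_{\mathbb R}\frac{1+\mathrm ity}{t+\mathrm iy}\,d\Sigma(y),\tag{2.3}$$
*where $D_0=D_0^*$, $D_1\succeq0$, and $\Sigma$ is a finite positive semidefinite matrix measure.*

## 3 The convergence rate of ME-BK method

We measure the *progress* after $k$ steps by
$$h_k=\frac{1-\mathcal E_k}{1+\mathcal E_k}=\tanh\Big(\frac12\ln\frac1{\mathcal E_k}\Big).$$
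By Lemma 2.1, $h_k(B)=\min_{t\in\mathcal T(B)}h_k(t)$.

**Theorem 3.1.** *For every $A$, every oblivious index sequence and every $k$, the function*
$$\Phi_k(s)=\sqrt s\;h_k(\sqrt s)$$
*is concave and nondecreasing on $(0,\infty)$.*

**Proof.** We have
$$I-\frac{2P_i}{1+t}=(I-P_i)+\frac{t-1}{t+1}P_i .$$
Hence $\|T_k(t)\|_2\le1$ for all complex $t$ with $\operatorname{Re}t>0$.

Take a real unit vector $x\in R(A^T)$ and a real random vector $w$, depending only on $i_0,\dots,i_{k-1}$, with $E\|w\|_2^2<1$. The function $f(t)=E[w^TT_k(t)x]$ is holomorphic with $|f|<1$ on the right half-plane, and it is real for $t>0$. Thus $(1-f)/(1+f)$ is a positive scalar function. Taking real parts in (2.3) gives, for $t>0$ and $s=t^2$,
$$t\,\frac{1-f(t)}{1+f(t)}=D_1s+\int_{\mathbb R}\frac{s}{s+y^2}\,(1+y^2)\,d\Sigma(y).\tag{3.1}$$
The right side is concave and nondecreasing in $s$.

For each $t>0$, the supremum of $f(t)$ over $x$ and $w$ is $\mathcal E_k(t)$. Therefore $\Phi_k$ is the pointwise infimum of the functions (3.1), and it inherits both properties. ∎

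Now let $B'$ be a second matrix with its own admissible step size $\alpha'$, and write $\mathcal T(B')=\{t_1<\dots<t_\ell\}$. Define
$$g_{B'}(t)=\begin{cases}t/t_1,&t\le t_1,\\[2pt] \dfrac{t^2+t_jt_{j+1}}{t\,(t_j+t_{j+1})},&t_j\le t\le t_{j+1},\\[8pt] t_\ell/t,&t\ge t_\ell,\end{cases}
\qquad\quad \Lambda=\Lambda(B,B')=\max_{t\in\mathcal T(B)}\frac1{g_{B'}(t)}.\tag{3.2}$$
The function $\sqrt s\,g_{B'}(\sqrt s)$ interpolates $\sqrt s$ linearly between the nodes $0,t_1^2,\dots,t_\ell^2$ and is constant afterwards. In particular, it is positive and concave.

**Theorem 3.2.** *For every $A$, every oblivious index sequence and every $k$,*
$$h_k(B)\ge h_k(B')/\Lambda.\tag{3.3}$$
*For ME-BK it follows that*
$$N_\delta(B)\le\Big\lceil\frac32\,\Lambda\ln\frac1\delta\Big\rceil\,N_{1/2}(B').\tag{3.4}$$

**Proof.** At each node $s=t_j^2$ we have $\Phi_k(s)\ge h_k(B')\sqrt s$. Since $\Phi_k$ is nonnegative, concave and nondecreasing, it dominates $h_k(B')\sqrt s\,g_{B'}(\sqrt s)$ everywhere. This proves (3.3).

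For $k=mN_{1/2}(B')$ we have $h_k(B')\ge1/3$, and hence
$$\mathcal E_k(B)=\frac{1-h_k(B)}{1+h_k(B)}\le e^{-2h_k(B)}\le e^{-2/(3\Lambda)}.$$
Repeating this block of cycles gives (3.4). ∎

Theorem 4.6 will show that $\Lambda$ is the best constant in (3.3) for every pair $B,B'$. Two choices of $B'$ are of particular interest.

**Corollary 3.3.** *Let $t_-$ and $t_+$ be the smallest and largest elements of $\mathcal T(B)$.*

*(a) For the classical Kaczmarz method, that is, $B'=(1)$ and $\alpha'=1$, we have $\Lambda=\max\{t_+,1/t_-\}$.*

*(b) For $B'=\operatorname{diag}(\sigma_{\max}(B),\sigma_{\min}(B))$ and $\alpha'=\alpha$, we have*
$$\Lambda\le\frac{t_-+t_+}{2\sqrt{t_-t_+}},$$
*with equality exactly when $\sqrt{t_-t_+}\in\mathcal T(B)$.*

**Proof.** Substitute in (3.2). For (b), use $t^2+t_-t_+\ge2t\sqrt{t_-t_+}$. ∎

For two natural step sizes, the constants are as follows.

| Step size $\alpha$ | (a) Cost of $B$ | (b) Largest cost of interior singular values |
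|---|---|---|
| $1/\sigma_{\max}^2$ | $2\kappa^2-1$ | $\kappa^2/\sqrt{2\kappa^2-1}$ |
| $2/(\sigma_{\max}^2+\sigma_{\min}^2)$ | $\kappa^2$ | $(\kappa^2+\kappa^{-2})/2$ |

Part (a) transfers any worst-case error bound for the classical method with oblivious indices to (1.1). The second step size uniquely minimizes the constant in (a), because $t_+$ decreases and $1/t_-$ increases with $\alpha$.

**Remark 3.4.** For ME-RBK, interior singular values do not affect the asymptotic mean-square rate. Indeed, $\mathcal E_k(t)^2=\|\mathcal L_\omega^k(I)\|_2$, where
$$\mathcal L_\omega(S)=E[(I-\omega P_i)S(I-\omega P_i)]$$
acts on symmetric operators on $R(A^T)$. This map is self-adjoint and preserves positive semidefiniteness, so $\mathcal E_k(t)^{2/k}$ tends to its largest eigenvalue. Each $\langle S,\mathcal L_\omega(S)\rangle$ is a convex quadratic in $\omega$. The largest eigenvalue is therefore convex in $\omega$, and its maximum occurs at an extreme singular value.

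## 4 Universality of SOR and sharpness of the bounds

Fix a finite set $\mathcal S\subset(0,\infty)$. A matrix function $F$ is *realizable* in a class of real matrices if there are matrices $A_\nu$ in that class and positive numbers $\epsilon_\nu\to0$ whose cycle operators and rates satisfy
$$\big\|T^{(\nu)}(t)^{\lceil\tau/\epsilon_\nu\rceil}\big\|_2\to\big\|e^{-\tau F(t)}\big\|_2,\qquad \frac{\gamma^{(\nu)}(t)}{\epsilon_\nu}\to\mu(F(t))\tag{4.1}$$
for all $t\in\mathcal S$ and $\tau>0$. The same matrices must serve every $t\in\mathcal S$.

**Lemma 4.1.** *Within a fixed class, positive multiples of realizable functions are realizable. If the $F_j$ are realizable and*
$$\|e^{-\tau F_j(t)}\|_2\to\|e^{-\tau F(t)}\|_2,\qquad \mu(F_j(t))\to\mu(F(t))$$
*for all $t\in\mathcal S$ and $\tau>0$, then $F$ is realizable.*

**Proof.** For the first claim, rescale $\epsilon_\nu$. For the second, a diagonal choice gives (4.1) for all rational $\tau>0$. The norms of the powers are nonincreasing in $\tau$ and the proposed limit is continuous, so (4.1) holds for all $\tau>0$. ∎

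**Lemma 4.2.** *Let nonsingular matrices $Q_\epsilon$ converge to $Q_0$ as $\epsilon\to0$. Suppose that $V_0=(U,U_\perp)$ is unitary and*
$$V_0^*Q_0V_0=0\oplus Q',\qquad \epsilon Q_\epsilon^{-1}\to UF^{-1}U^*,$$
*with $Q'$ and $F$ nonsingular. Then, for small $\epsilon$,*
$$Q_\epsilon=V_\epsilon(\epsilon F_\epsilon\oplus Q'_\epsilon)V_\epsilon^{-1},\qquad V_\epsilon\to V_0,\quad F_\epsilon\to F,\quad Q_\epsilon'\to Q'.$$

**Proof.** Take a circle around $0$ with all eigenvalues of $Q'$ outside it. The corresponding spectral projector $\Pi_\epsilon$ of $Q_\epsilon$ tends to $UU^*$. Hence $V_\epsilon=(\Pi_\epsilon U,(I-\Pi_\epsilon)U_\perp)$ tends to $V_0$ and block diagonalizes $Q_\epsilon$. Call the blocks $\epsilon F_\epsilon$ and $Q'_\epsilon$. Then $Q'_\epsilon\to Q'$. The first block of $\epsilon V_\epsilon^{-1}Q_\epsilon^{-1}V_\epsilon$ is $F_\epsilon^{-1}$, and it tends to $F^{-1}$. ∎

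**Lemma 4.3.** *Let matrices $A_\epsilon$ of full column rank converge to a matrix $A_0$ without zero rows. Let the columns of $U$ be an orthonormal basis of the null space of $A_0$. If the matrices $M_\epsilon$ of Lemma 2.2 satisfy*
$$\epsilon M_\epsilon(t)^{-1}\to UF(t)^{-1}U^T\qquad(t\in\mathcal S),$$
*then $F$ is realizable by the matrices $A_\epsilon$.*

**Proof.** Put $Q_\epsilon=I-T_\epsilon$, where $T_\epsilon$ is the cycle operator of $A_\epsilon$ at $t$. Its limit $T_0$ is the identity on $R(U)$. By Lemma 2.1, it is a strict contraction on the invariant subspace $R(U)^\perp$. By (2.2), $\epsilon Q_\epsilon^{-1}\to U(2F(t))^{-1}U^T$. Lemma 4.2 gives
$$T_\epsilon=V_\epsilon\big((I-\epsilon F_\epsilon)\oplus T'_\epsilon\big)V_\epsilon^{-1},$$
where $F_\epsilon\to2F(t)$, $\limsup\|T'_\epsilon\|_2<1$, and $V_\epsilon$ tends to an orthogonal matrix. Now
$$(I-\epsilon F_\epsilon)^{\lceil\tau/(2\epsilon)\rceil}\to e^{-\tau F(t)},$$
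and $-\ln|1-\epsilon\lambda|=\epsilon\operatorname{Re}\lambda+O(\epsilon^2)$ for bounded $\lambda$. Thus (4.1) holds with time scale $2\epsilon$. ∎

The skew-symmetric matrix $K$ is completely determined by $AA^T$. Nevertheless, its compression to the null space of $AA^T$ can be prescribed freely.

**Lemma 4.4.** *Let $K_*$ be a real skew-symmetric matrix of even order. There is a real matrix $G\succeq0$ with unit diagonal, and an orthonormal basis $U$ of its null space, such that $U^TK(G)U=K_*$.*

**Proof.** By the real normal form of $K_*$ and direct sums, it suffices to treat $K_*=yJ$ with $y\ge0$. Choose an integer $r\ge4$ with $\cot(\pi/r)>y$. Put $\theta=2\pi/r$ and
$$u_j=\sqrt{2/r}\cos j\theta,\qquad v_j=\sqrt{2/r}\sin j\theta,\qquad j=1,\dots,r.$$
The vectors $u,v$ are orthonormal and orthogonal to $\mathbf 1$. For $0<\beta\le1$, the matrix
$$G=(1-\beta)\mathbf 1\mathbf 1^T+\frac{\beta r}{r-2}\,(I-uu^T-vv^T)$$
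is positive semidefinite, has unit diagonal, and has null space spanned by $u,v$.

If $r\phi\in2\pi\mathbb Z$ and $\phi\notin2\pi\mathbb Z$, then $\sum_{l=1}^{r-1}(r-l)\sin l\phi=\frac r2\cot\frac\phi2$. Therefore
$$v^TK(G)u=\frac2r\sum_{l=1}^{r-1}(r-l)\Big(1-\beta-\frac{2\beta\cos l\theta}{r-2}\Big)\sin l\theta=(1-\beta)\cot\frac\pi r-\frac{\beta}{r-2}\cot\frac{2\pi}r .$$
The last expression exceeds $y$ at $\beta=0$ and is nonpositive at $\beta=1$. It equals $y$ for some $\beta\in(0,1]$, and we take $U=(u,v)$. ∎

**Theorem 4.5.** *Let $F$ be a positive $d\times d$ function.*

*(a) $F$ is realizable by square nonsingular matrices.*

*(b) If $F(t)$ is real for $t>0$, then $F$ is realizable by matrices of rank $d+1$ with $d+1$ columns.*

**Proof.** *Step 1: rational approximation.* On $\mathcal S$, the function $F$ is a limit of functions
$$W(tI+\mathrm iY)^{-1}W^*=\sum_l\frac{w_lw_l^*}{t+\mathrm iy_l},\tag{4.2}$$
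with $Y$ real diagonal and $W$ of full row rank.

To see this, note that the integrand in (2.3) is bounded and continuous in $y$, and equals $\mathrm iy+(1+y^2)/(t+\mathrm iy)$. Approximating $\Sigma$ by a finitely supported measure leaves a sum of the form (4.2), plus $\mathrm iD_0'+tD_1$ with $D_0'$ Hermitian. Write $D_0'$ as a difference of positive semidefinite matrices and use
$$\frac{y}{t\mp\mathrm iy}\to\pm\mathrm i,\qquad \frac{y^2}{2}\Big(\frac1{t+\mathrm iy}+\frac1{t-\mathrm iy}\Big)\to t\qquad(y\to\infty).$$
Adding a small positive multiple of $I/t$ gives full row rank.

*Step 2: inverses of linear functions.* We show that $(tH+S)^{-1}$ is realizable by nonsingular matrices whenever $H\succ0$ and $S^*=-S$.

Replace $H$ and $S$ by their real representations of twice the order. For real $t$, the new matrix $tH+S$ is unitarily similar to the direct sum of the old one and its complex conjugate. The limits required in (4.1) are thus unchanged, and we may assume that $H,S$ are real and of even order.

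Apply Lemma 4.4 to $K_*=H^{-1/2}SH^{-1/2}$, and set
$$A_\epsilon=G^{1/2}+\sqrt\epsilon\;UH^{-1/2}U^T .$$
This matrix is nonsingular and tends to $G^{1/2}$, whose rows have norm one. Also $\sqrt\epsilon A_\epsilon^{-1}\to UH^{1/2}U^T$, $D_\epsilon\to I$ and $K_\epsilon\to K(G)$. Hence
$$\epsilon M_\epsilon(t)^{-1}=\epsilon A_\epsilon^{-1}(tD_\epsilon+K_\epsilon)A_\epsilon^{-T}\to UH^{1/2}(tI+K_*)H^{1/2}U^T=U(tH+S)U^T ,$$
and Lemma 4.3 applies.

*Step 3: proof of (a).* By Step 1 and Lemma 4.1, we may assume that $F$ has the form (4.2). For $t>0$ it is nonsingular, because $F(t)+F(t)^*\succ0$. For $\eta>0$ let
$$Z_\eta(t)=\mathrm iI+\begin{pmatrix}\eta^2tI&\sqrt\eta\,W\\-\sqrt\eta\,W^*&tI+\mathrm iY\end{pmatrix}.$$
This has the form $tH+S$ of Step 2, so $\eta^{-1}Z_\eta^{-1}$ is realizable.

Fix $t\in\mathcal S$ and put $Q_\eta=Z_\eta^{-1}+\mathrm iI$. As $\eta\to0$,
$$Q_\eta\to0\oplus Q',\qquad Q'=(tI+\mathrm i(I+Y))^{-1}+\mathrm iI .$$
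The matrix $Q'$ is diagonal, and its diagonal entries have positive real parts. The Schur complement of the second block in $Z_\eta-\mathrm iI$ is $\eta(\eta tI+F(t))$. Block inversion gives
$$\eta Q_\eta^{-1}=\eta(Z_\eta-\mathrm iI)^{-1}-\mathrm i\eta I\to F(t)^{-1}\oplus0 .$$
By Lemma 4.2,
$$\eta^{-1}Q_\eta=V_\eta(F_\eta\oplus\eta^{-1}Q'_\eta)V_\eta^{-1},\qquad V_\eta\to I,\quad F_\eta\to F(t),\quad Q'_\eta\to Q'.$$
Here $e^{-\tau Q'_\eta/\eta}\to0$ and $\mu(Q'_\eta/\eta)\to\infty$.

The matrices $\eta^{-1}Z_\eta^{-1}$ and $\eta^{-1}Q_\eta$ differ by an imaginary multiple of $I$, which changes neither $\mu$ nor the norm of the exponential. Consequently
$$\|e^{-\tau Z_\eta^{-1}/\eta}\|_2\to\|e^{-\tau F(t)}\|_2,\qquad \mu(Z_\eta^{-1}/\eta)\to\mu(F(t)).$$
Lemma 4.1 proves (a).

*Step 4: proof of (b).* Let $m$ be odd, let $K_0=K(\mathbf 1\mathbf 1^T)$ have order $m$, and let $V$ be an orthonormal basis of $\mathbf 1^\perp$. If $\zeta^m=1\ne\zeta$ and $x_j=\zeta^j$, summing a geometric series shows that
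$$K_0x-\frac{\zeta+1}{\zeta-1}\,x$$
is a multiple of $\mathbf 1$. We may therefore choose $V$ so that
$$V^TK_0V=\bigoplus_{1\le j<m/2}\cot(\pi j/m)\,J .$$

Since $F$ is real on $\mathcal S$, it is also the limit of the entrywise real parts of the functions (4.2). These have the form $\sum_lW_l(tI+|y_l|J)^{-1}W_l^T$, where the two columns of $W_l$ are $\operatorname{Re}w_l$ and $\operatorname{Im}w_l$ in a suitable order. For large $m$, the numbers $|y_l|$ can be approximated by distinct numbers $\cot(\pi j/m)$. By Lemma 4.1, it suffices to realize
$$F(t)=\Psi^T(tI+V^TK_0V)^{-1}\Psi\tag{4.3}$$
with $\Psi\in\mathbb R^{(m-1)\times d}$ of full column rank.

Take $A_\epsilon=(\mathbf 1,\sqrt\epsilon\,V\Psi)$, which has rank $d+1$. With $\Theta=1\oplus\sqrt\epsilon I$ we have $M_\epsilon=\Theta\widehat M_\epsilon\Theta$, where
$$\widehat M_\epsilon\to(\mathbf 1,V\Psi)^T(tI+K_0)^{-1}(\mathbf 1,V\Psi).$$
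This limit has positive definite symmetric part. By block inversion of $tI+K_0$ in the basis $(\mathbf 1/\sqrt m,V)$, the Schur complement of its first diagonal entry is (4.3). Hence $\epsilon M_\epsilon(t)^{-1}\to0\oplus F(t)^{-1}$, and Lemma 4.3 proves (b). ∎

We can now prove the converse of Theorem 3.1.

**Theorem 4.6.** *(a) Let $\Phi$ be positive and concave on $(0,\infty)$, and put $g(t)=\Phi(t^2)/t$. For every finite set $\mathcal S$ there are nonsingular matrices $A_\nu$ and $\epsilon_\nu\to0$ such that*
$$\big\|T^{(\nu)}(t)^{\lceil\tau/\epsilon_\nu\rceil}\big\|_2\to e^{-\tau g(t)},\qquad \frac{\gamma^{(\nu)}(t)}{\epsilon_\nu}\to g(t)\qquad(t\in\mathcal S,\ \tau>0).\tag{4.4}$$

*(b) For all $B,B'$ and all admissible step sizes, $\Lambda$ is the best constant in (3.3), even for ME-BK with nonsingular $A$. There is a sequence of nonsingular matrices along which*
$$\frac{N_\delta(B)}{N_\delta(B')}\to\Lambda\quad\text{for every }\delta\in(0,1).$$
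*In particular,*
$$\Lambda\le\sup_A\frac{N_{1/2}(B)}{N_{1/2}(B')}\le\lceil1.04\,\Lambda\rceil.\tag{4.5}$$

**Proof.** (a) For each $t_j\in\mathcal S$, take a supporting line $a_js+b_j\ge\Phi(s)$ with equality at $s=t_j^2$. The line is positive on $(0,\infty)$, so $a_j,b_j\ge0$. The function
$$F(t)=\operatorname{diag}(a_jt+b_j/t)$$
is therefore positive. On $\mathcal S$ its smallest diagonal entry is $g(t)$, and Theorem 4.5(a) gives (4.4).

(b) Apply (a) to $g=g_{B'}$ and $\mathcal S=\mathcal T(B)\cup\mathcal T(B')$. For $k$ equal to $\lceil\tau/\epsilon_\nu\rceil$ full cycles, Lemma 2.1 gives
$$\mathcal E_k(B')\to e^{-\tau},\qquad \mathcal E_k(B)\to e^{-\tau/\Lambda}.$$
Thus
$$\frac{h_k(B')}{h_k(B)}\to\frac{\tanh(\tau/2)}{\tanh(\tau/(2\Lambda))},$$
which tends to $\Lambda$ as $\tau\to0$.

The errors are nonincreasing in $k$. Hence $\epsilon_\nu N_\delta(B')\to\ln(1/\delta)$ and $\epsilon_\nu N_\delta(B)\to\Lambda\ln(1/\delta)$. The upper bound in (4.5) follows from (3.4), since $\frac32\ln2<1.04$. ∎

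## 5 The asymptotic rate of ME-BK method

Because $h_k\to1$, the concavity law does not pass to the asymptotic rate. We show that no restriction on the ratios of finitely many rates remains.

Let $f$ be holomorphic with $|f|<1$ on the right half-plane. Let $\Gamma(t)$ be the cyclic shift matrix of order $d$ with one of its ones replaced by $f(t)$. Then $\|\Gamma\|_2\le1$, and the eigenvalues of $\Gamma$ are the $d$-th roots of $f$. The function
$$F_{d,f}=(I-\Gamma)(I+\Gamma)^{-1}$$
is positive, since
$$F_{d,f}+F_{d,f}^*=2(I+\Gamma^*)^{-1}(I-\Gamma^*\Gamma)(I+\Gamma)^{-1}.$$
From $\operatorname{Re}\frac{1-\lambda}{1+\lambda}=\frac{1-|\lambda|^2}{|1+\lambda|^2}$ we obtain
$$\mu(F_{d,f}(t))=\frac{1-f(t)^{1/d}}{1+f(t)^{1/d}}\qquad\text{whenever }f(t)\ge0.\tag{5.1}$$

**Theorem 5.1.** *Let $t_1,\dots,t_\ell>0$ be distinct, with $\ell\ge2$, and let $c_1,\dots,c_\ell>0$ be arbitrary. There are nonsingular matrices $A_\nu$ and $\epsilon_\nu\to0$ such that $\gamma^{(\nu)}(t_j)/\epsilon_\nu\to c_j$ for every $j$.*

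**Proof.** Put
$$f_j(t)=\prod_{l\ne j}\Big(\frac{t-t_l}{t+t_l}\Big)^2 .$$
By (5.1), $\mu(F_{d,f_j}(t_l))=1$ for $l\ne j$. The number $\mu_j=\mu(F_{d,f_j}(t_j))$ is positive and tends to $0$ as $d\to\infty$.

Choose $d$ so that $c_j/\mu_j\ge\max_lc_l$ for every $j$. Then $F=\bigoplus_j(c_j/\mu_j)F_{d,f_j}$ is positive and satisfies $\mu(F(t_j))=c_j$. Apply Theorem 4.5(a). ∎

**Remark 5.2.** Any chosen singular value of $B$ can thus be asymptotically slower than all the other distinct ones, by any factor.

For nonsingular $A$, the SOR matrix of $AA^T$ is $A^{-T}T(t)A^T$. Choosing alternately small and large $c_j$ shows that the SOR spectral radius of a positive definite matrix can have arbitrarily many local minima in any prescribed subinterval of $(0,2)$.

When the rank of $A$ is fixed, a sharp bound is again available.

**Theorem 5.3.** *Fix $B$, $\alpha$ and $d\ge1$, and suppose that $z=\max_j|1-\alpha\sigma_j^2(B)|>0$. Let $\gamma(1)$ be the rate of the classical Kaczmarz method for $A$. Then*
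$$\lim_{\eta\to0}\ \sup\Big\{\frac{\gamma(1)}{\gamma(B)}:\ \operatorname{rank}A=d+1,\ \gamma(1)\le\eta\Big\}=\frac{1+z^{1/d}}{1-z^{1/d}}.\tag{5.2}$$

**Proof.** For the upper bound we use the Blaschke product argument of [14]. Let $\lambda_0,\dots,\lambda_d$ be the eigenvalues of $T(1)$. They lie in the open unit disc. One of them is zero, because $T(1)$ has a singular projection as a factor. Put
$$b(\lambda)=\prod_{j=0}^d\frac{\lambda-\lambda_j}{1-\overline{\lambda_j}\lambda}.$$
As a function of $\zeta=(t-1)/(t+1)=1-\omega$, the matrix $b(T(t))$ is holomorphic on the unit disc. It is a contraction by von Neumann's inequality, and it vanishes at $\zeta=0$ by the Cayley–Hamilton theorem. The Schwarz lemma gives $\|b(T(t))\|_2\le z$ for $t\in\mathcal T(B)$.

Write $\rho=\rho(T(t))$ and $\rho_1=\rho(T(1))$. We may assume $\rho>\rho_1$, since otherwise $\gamma(1)/\gamma(t)\le1$. Evaluating $b$ at an eigenvalue of $T(t)$ of modulus $\rho$ gives
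$$\rho\Big(\frac{\rho-\rho_1}{1-\rho\rho_1}\Big)^d\le z.$$
As $\eta\to0$ we have, uniformly, $\rho\to1$ and
$$\frac{\rho-\rho_1}{1-\rho\rho_1}=\frac{\sinh\frac12(\gamma(1)-\gamma(t))}{\sinh\frac12(\gamma(1)+\gamma(t))}=(1+o(1))\,\frac{\gamma(1)-\gamma(t)}{\gamma(1)+\gamma(t)}.$$
Rearranging proves the upper bound in (5.2).

For the lower bound, choose $t_*\in\mathcal T(B)$ and a sign such that $f(t)=\pm(t-1)/(t+1)$ satisfies $f(t_*)=z$. Apply Theorem 4.5(b) to $F_{d,f}$ on $\{1,t_*\}$. By (5.1), $\gamma(1)\to0$ and $\gamma(1)/\gamma(t_*)$ tends to the right side of (5.2). ∎

**Remark 5.4.** The constant in (5.2) is asymptotic to $2d/\ln(1/z)$. For every fixed $B$ with $\kappa>1$, the worst asymptotic slowdown in this limit therefore grows linearly with the rank of $A$. For rank two, it equals the constant of Corollary 3.3(a).

## 6 A numerical example

The square matrices of Section 4 are nearly singular. The following example shows the same effect with a perfectly conditioned matrix having two columns. Its case $\beta=0$ appears in [8]. All values below come from a closed formula.

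**Example 6.1.** Let $m\ge4$ be even and
$$A_{j,:}=(\cos\phi_j,\ \sin\phi_j),\qquad \phi_j=\frac\pi m\Big(j+\frac\beta2(-1)^j\Big).$$
Then $A^TA=\frac m2I$. Let $O(\phi)$ be the rotation through $\phi$, and put $\zeta=(t-1)/(t+1)$ and $Z=\operatorname{diag}(\zeta,1)$.

The $j$-th step is $O(\phi_j)ZO(-\phi_j)$. The angle increments alternate between $\theta_\pm=\pi(1\pm\beta)/m$ and add up to $\pi$ over a cycle. Hence $T(t)$ is orthogonally similar to $-V^{m/2}$, where $V=O(-\theta_-)ZO(-\theta_+)Z$. We have
$$\det V=\zeta^2,\qquad \operatorname{tr}V=(1+\zeta^2)\cos\theta_+\cos\theta_--2\zeta\sin\theta_+\sin\theta_- .$$
The eigenvalues of $V$ therefore solve
$$(1-\lambda)(\lambda-\zeta^2)=\lambda(1-\zeta^2)\Big(t\sin^2\frac\pi m+\frac1t\sin^2\frac{\pi\beta}m\Big).\tag{6.1}$$
For fixed $t$ and $\beta$, this gives
$$\gamma(t)=\frac{\pi^2}{2m}\Big(t+\frac{\beta^2}t\Big)+O(m^{-3}).$$
With $\beta^2=t_-t_+$, the leading term is a multiple of the extremal profile in Corollary 3.3(b).

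Take $m=10^4$, $\beta=14$, $\alpha=1$ and $B=\operatorname{diag}(1,\sqrt{2/15},1/10)$. Equation (6.1) gives these rates per cycle.

| Singular value of $B$ | $1$ | $\sqrt{2/15}$ | $1/10$ |
|---|---|---|---|
| $t$ | $1$ | $14$ | $199$ |
| $\gamma(t)$ | $0.0972$ | $0.0138$ | $0.0988$ |

The middle singular value makes ME-BK about $7.04$ times slower than the two extreme ones alone. The constant (3.2) for this pair is $\Lambda=2800/395\approx7.09$.

## 7 Application in color image restoration

In the noise-free model of [2, Section 6], $A$ describes the blur within each channel and $B=A_c^T$ mixes the three channels, with
$$A_c=\begin{pmatrix}0.9&0.05&0.05\\0&0.9&0.1\\0.05&0.1&0.85\end{pmatrix}.$$
The characteristic polynomial of $A_c^TA_c$ is
$$x^3-2.37x^2+1.82834375x-0.45900625 .$$
Its signs at $0.588$, $0.6$, $1$ and $1.008$ alternate, so $\kappa^2<1.008/0.588=12/7$.

Corollary 3.3(a) now compares color restoration by ME-BK with single-channel restoration by the classical Kaczmarz method. For every blur $A$, image size, row order and number of steps, the progress $h_k$ of the color iteration is at least $7/17$ of the single-channel progress when $\alpha=1/\|A_c\|_2^2$. With $\alpha=2/(\sigma_{\max}^2+\sigma_{\min}^2)$, the guarantee improves to $7/12$.

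## 8 Conclusions

The extreme singular values of $B$ do not determine the speed of ME-BK. After finitely many steps, the dependence on the singular values is governed by the concavity of $\sqrt s\,h_k(\sqrt s)$, and the resulting comparison constant (3.2) is best possible. Asymptotic rates can have arbitrary ratios, although for fixed rank their comparison with the classical method has the sharp limit (5.2). The same theorems describe how SOR can depend on its relaxation parameter when no ordering assumption is made.

The extremal matrices depend on $B$ and $\alpha$. The greedy methods of [2] are not covered, because their indices depend on the iterates.
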